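# An Elementary Proof of Asymptotic Normality for an Orthogonal Estimator of Conditional Marginal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof that OE-CATE, the cross-fitted sieve estimator of Zheng and Yin, is pointwise asymptotically normal. The hypotheses are unconfoundedness, overlap, standard moment and undersmoothing conditions, and rate conditions on the sieve and the first stage. The established route to such a result passes through a matrix concentration inequality. Here that step is replaced by one inequality for the length of a vector and one moment calculation, and the only limit theorem used is Lindeberg's. The conditions on the sieve are weaker than the usual ones. The first-stage rate condition is equivalent to the one Zheng and Yin display when the basis has the size of a spline basis and the propensity score converges at least as fast as the slower of the other two nuisance estimates. An example shows that the displayed condition can be insufficient otherwise, and that the condition used here cannot be weakened in terms of these rates.

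## 1 Introduction

Applied researchers often ask how the effect of a treatment changes with a moderator, such as how the response to a campaign message depends on the strength of partisanship. Zheng and Yin propose a two-stage estimator for this question, called OE-CATE. It builds a signal from machine learning estimates of three nuisance functions and regresses the signal on a growing basis in the moderator. Their main result, Theorem 1, states that the fitted value at a point is asymptotically normal.

In this paper, I give a simpler proof of that result. It has three advantages. First, it is self-contained: it uses no limit theory for sieve estimators, no matrix concentration, and neither of Zheng and Yin's lemmas. Second, it permits a larger sieve than the usual argument. Third, it computes the bias of the signal exactly, which shows what the first stage must achieve.

The main observation is that the sample Gram matrix $\widehat Q$ need not be shown to converge. The estimate at one point depends on $\widehat Q^{-1}$ only through its action on one vector. Once that vector is expanded to second order, it suffices to know that the smallest eigenvalue of $\widehat Q$ is at least of order $1/\log d$, where $d$ is the number of basis functions. This crude bound has a proof of a few lines.

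Two points about the statement should be made at the outset.

- Zheng and Yin place their Assumptions C.1–C.6 and their proof in an appendix that is not part of the version available to me. I therefore state every hypothesis. My benchmark is Semenova and Chernozhukov (2021), whose framework they follow, and the theorem below holds under the hypotheses of that paper's Theorem 3.1.
- The rate condition displayed in Zheng and Yin's main text omits a term in the squared error of the propensity score. It also needs adjusting for large bases. Section 4 shows that the conclusion can fail without these two changes.

Section 2 defines the estimator and reviews earlier proofs. Section 3 states the assumptions, three lemmas and the theorem. Section 4 gives the example, and Section 5 concludes. The appendix contains all proofs.

## 2 The Conditional Marginal Effect

### 2.1 Definition

We observe independent copies $O_1,\dots,O_n$ of $O=(Y,W,V)$. The treatment is $W\in\{0,1\}$, the covariates $V$ include the moderators $X$, and $Y=WY^{(1)}+(1-W)Y^{(0)}$. The target and the nuisance functions are

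$$g_0(x)=\mathbb E[Y^{(1)}-Y^{(0)}|X=x],\qquad \tau_0(v)=\mathbb E[Y^{(1)}-Y^{(0)}|V=v],$$

$$m_0(v)=\mathbb E[Y|V=v],\qquad e_0(v)=\mathbb E[W|V=v].$$

For $\delta=(\tau,m,e)$, with the argument $V$ suppressed, the signal is

$$\Lambda(\delta)=\tau+\alpha_e\big(Y-m-(W-e)\tau\big),\qquad \alpha_e=\frac{W-e}{e(1-e)}=\frac We-\frac{1-W}{1-e}.\tag{2.1}$$

The sample is split, independently of the data, into a fixed number of folds $J_1,\dots,J_K$. The estimate $\widehat\delta_k=(\widehat\tau_k,\widehat m_k,\widehat e_k)$ uses only observations outside $J_k$. For $i\in J_k$, let $\widehat\Lambda_i$ be $\Lambda(\widehat\delta_k)$ evaluated at $O_i$. Given a basis $p(x)\in\mathbb R^d$, write $p_i=p(X_i)$. The OE-CATE estimator is

$$\widehat g_C(x)=p(x)'\widehat Q^{-1}\frac1n\sum_{i=1}^np_i\widehat\Lambda_i,\qquad \widehat Q=\frac1n\sum_{i=1}^np_ip_i'.$$

It may be defined arbitrarily when $\widehat Q$ is singular.

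Let $Q=\mathbb E[p(X)p(X)']$ be nonsingular, and put

$$\beta_0=Q^{-1}\mathbb E[p(X)g_0(X)],\qquad r(x)=g_0(x)-p(x)'\beta_0,\qquad U=\Lambda(\delta_0)-g_0(X),$$

$$\Omega=Q^{-1}\mathbb E\big[p(X)p(X)'(U+r(X))^2\big]Q^{-1},\qquad \sigma_n^2=p(x_0)'\Omega p(x_0).$$

Here $x_0$ is a point with $p(x_0)\ne0$. The basis, $x_0$ and the distribution of $O$ may depend on $n$. The constants $c,C>0$ do not, though $C$ may change from line to line.

I write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the operator norm. The $L^2$ norm $\|\cdot\|_2$ is taken over a new observation, with fitted functions held fixed. The size of the basis is measured by

$$\xi=\sup_x|Q^{-1/2}p(x)|,\qquad \kappa_n=\frac{\xi}{\sqrt n}+\frac{\xi^2\log d}{n}.$$

Always $\xi^2\ge\mathbb E|Q^{-1/2}p(X)|^2=d$. Under the usual design conditions, $\xi=O(\sqrt d)$ for B-splines, wavelets and Fourier series (Belloni et al., 2015).

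Replacing $p$ by $Q^{-1/2}p$ changes none of $\widehat g_C$, $r(\cdot)$, $\sigma_n$ and $\xi$. **From now on, $Q=I$.**

### 2.2 Second-Moment Approach

Newey (1997) bounds $\widehat Q-I$ by adding up the variances of its entries. This is elementary, but it requires $d\xi^2/n\to0$. For splines that means $d=o(\sqrt n)$, so it does not give the theorem in its current generality.

### 2.3 Matrix Concentration Approach

Belloni et al. (2015) and Chen and Christensen (2015) relax the requirement to $\xi^2\log d/n\to0$ by showing that $\|\widehat Q-I\|\to0$ in probability. The former use the inequality of Rudelson (1999), which rests on the noncommutative Khinchin inequality. The latter use Tropp (2012), which rests on Lieb's concavity theorem. The shorter proof of Rudelson's inequality by Oliveira (2010) uses the Golden–Thompson inequality.

Semenova and Chernozhukov (2021, Theorem 3.1) extend this approach to estimated signals, and theirs is the closest earlier result. I keep the standard decomposition of the error and the Lindeberg step from this literature, along with the cross-fitting argument of Chernozhukov et al. (2018). The simplification lies in the treatment of $\widehat Q$. Mourtada and Rosasco (2022) also avoid Rudelson's inequality, using exchangeability, but their result concerns the prediction risk of ridge regression.

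## 3 The Orthogonal Estimator

### 3.1 Assumptions

**Assumption 1 (Identification).** $(Y^{(1)},Y^{(0)})\perp W\,|\,V$, and $c\le e_0\le1-c$.

**Assumption 2 (Sieve).** (i) $n/\xi^2-\log d\to\infty$. (ii) $\kappa_n\sqrt d\,\|r\|_\infty\to0$. (iii) $\sqrt n\,r(x_0)/\sigma_n\to0$.

**Assumption 3 (Errors).** $c\le\mathbb E[U^2|X]\le C$, and $\sup_{n,x}\mathbb E[U^2\mathbb 1(|U|>t)|X=x]\to0$ as $t\to\infty$.

Assumptions 2(iii) and 3 are those of Semenova and Chernozhukov (2021). In place of 2(i) and 2(ii), they require $\rho_n(1+\sqrt d\,\|r\|_\infty)\to0$, where $\rho_n^2=\xi^2\log n/n$. Their condition is stronger. For large $n$ it gives $d\le n$, and hence

$$n/\xi^2-\log d\ge(\rho_n^{-2}-1)\log n\qquad\text{and}\qquad\kappa_n\le2\rho_n.$$

Assumption 2(i) also admits $\xi^2=d=\lfloor n/\log n\rfloor$, which their condition excludes. For later use, 2(i) implies that $\xi^2/n\to0$ and that $\kappa_n\le2$ for large $n$.

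**Assumption 4 (First Stage).** $|\tau_0|\le C$ and $\operatorname{Var}(Y|W,V)\le C$. For each $k$, we have $c\le\widehat e_k\le1-c$ with probability tending to one, and

$$\|\widehat e_k-e_0\|_2=O_p(q_n),\qquad \|\widehat m_k-m_0\|_2=O_p(r_n),\qquad \|\widehat\tau_k-\tau_0\|_2=O_p(s_n),$$

where $\xi(q_n+r_n+s_n)\to0$.

**Assumption 5 (Product Rate).** $\sqrt n\,\xi\,q_n\big(r_n+s_n+\|\tau_0\|_\infty q_n\big)\to0$.

The condition that Zheng and Yin display is

$$\sqrt n\sqrt d\,q_n(r_n+s_n)\to0.\tag{3.1}$$

It is equivalent to Assumption 5 when $\xi=O(\sqrt d)$ and $q_n=O(r_n+s_n)$. This includes their leading case of B-splines with a common first-stage rate $o((nd)^{-1/4})$. In that case the rate requirement in Assumption 4 holds automatically.

### 3.2 Orthogonal Signal

One identity supplies everything we need about the signal. Let $\varepsilon=Y-\mathbb E[Y|W,V]$, and define

$$\Delta_k=\Lambda(\widehat\delta_k)-\Lambda(\delta_0),\qquad B_k=\mathbb E[p(X)\Delta_k],$$

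where the expectation holds $\widehat\delta_k$ fixed.

**Lemma 1 (Exact Bias).** *Let Assumption 1 hold. For $\delta$ with $c\le e\le 1-c$, put*

$$\zeta=(m-m_0)+(1-2e)(\tau-\tau_0)-\tau_0(e-e_0).$$

*Then*

$$\Lambda(\delta)=\tau_0+\alpha_e(\varepsilon-\zeta),\qquad \mathbb E[\Lambda(\delta)|V]=\tau_0+\frac{(e-e_0)\zeta}{e(1-e)}.\tag{3.2}$$

*In particular, $\mathbb E[U|X]=0$. For each $k$, Assumption 4 implies (a) below, and Assumptions 4 and 5 together imply (b):*

$$\text{(a)}\quad\big\|\,|p(X)|\Delta_k\big\|_2=o_p(1),\qquad\qquad\text{(b)}\quad\sqrt n\,|B_k|=o_p(1).\tag{3.3}$$

The second formula in (3.2) is the familiar product form of the doubly robust bias (see Kennedy, 2023), written in terms of $(\tau,m,e)$. The last term of $\zeta$ produces the $q_n^2$ in Assumption 5.

### 3.3 Theoretical Analysis

The next lemma takes the place of matrix concentration. It needs only that the $p_i$ are independent, with $\mathbb E[p_ip_i']=I$ and $|p_i|\le\xi$.

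**Lemma 2 (Smallest Eigenvalue).** *For $0<L\le n/\xi^2$,*

$$\mathbb P\Big(\lambda_{\min}(\widehat Q)<\frac1{4L}\Big)\le4de^{-L}.$$

The proof passes through the sample once, shrinking a vector slightly along each $p_i$ in turn. With high probability, every starting vector loses at least half its length. A vector nearly orthogonal to all the $p_i$ could not do so.

This recursion is the relaxed Kaczmarz, or Widrow–Hoff, iteration. Its contraction in mean square is the argument of Strohmer and Vershynin (2009). Its pathwise energy bound is standard in online learning (Cesa-Bianchi, Long and Warmuth, 1996). The link between stability of such recursions and lower bounds on a Gram matrix is known in adaptive control (Anderson, 1977). I am not aware of an earlier use of these facts in the limit theory of sieve estimators.

Lemma 2 loses a factor $\log d$ relative to matrix concentration. The loss is harmless because the bound is applied only to a second-order term.

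**Lemma 3 (One Direction).** *Under Assumption 2(i), $\widehat Q$ is invertible with probability tending to one. For any nonrandom unit vector $a=a_n$, the vector $b=\widehat Q^{-1}a-a$ satisfies*

$$|b|=O_p(\kappa_n),\qquad b'\widehat Qb=o_p(1).$$

The theorem now follows from three applications of Chebyshev's inequality and one of Lindeberg's theorem.

**Theorem 1 (Asymptotic Normality).** *Under Assumptions 1–5,*

$$T_n:=\frac{\sqrt n\,\big(\widehat g_C(x_0)-g_0(x_0)\big)}{\sqrt{p(x_0)'\Omega p(x_0)}}\xrightarrow{d}\mathcal N(0,1),$$

*and $\widehat g_C(x_0)$ is consistent at the rate $\sigma_n/\sqrt n\to0$. The same conclusions hold if Assumptions 4 and 5 are replaced by (3.3).*

The rate is $n^{-1/2}$ whenever $\sigma_n$ is bounded. Condition (3.3) follows from the small bias condition of Semenova and Chernozhukov (2021, Assumption 3.5). Theorem 1 therefore applies under any first-stage assumptions that verify their condition, including assumptions stated in norms other than $L^2$.

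## 4 Illustrative Example

This section shows that the two differences between Assumption 5 and (3.1) cannot be removed.

Let $V=X\sim\mathcal U[0,1]$, $W\sim\text{Bernoulli}(1/4)$ and $\varepsilon\sim\mathcal N(0,1)$ be independent, and let $Y^{(w)}=w+\varepsilon$. Then $\tau_0=g_0=1$ and $m_0=e_0=1/4$.

Divide $[0,1]$ into $d$ intervals, and let $p$ consist of their indicators, scaled so that $Q=I$. Let $A$ be a shortest interval and take $x_0\in A$. Then $\mathbb P(X\in A)=\xi^{-2}$ and $r(\cdot)=0$. In every fold, use

$$\widehat e=\tfrac14+\xi q_n\mathbb 1_A,\qquad \widehat m=\tfrac14-\xi r_n\mathbb 1_A,\qquad \widehat\tau=1-\xi s_n\mathbb 1_A.$$

The $L^2$ errors are exactly $q_n$, $r_n$ and $s_n$.

**Proposition 1 (Necessity).** *In this model, suppose that $n/\xi^2-\log d\to\infty$ and $\xi(q_n+r_n+s_n)\to0$. Then Assumptions 1–4 hold, and $T_n\xrightarrow{d}\mathcal N(0,1)$ if and only if Assumption 5 holds. If $\sqrt n\,\xi q_n(q_n+r_n+s_n)\to\infty$, then $T_n\to-\infty$ in probability.*

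Take $d=\lceil\log n\rceil$ and either of the following settings.

1. *A slowly estimated propensity score:* $\xi^2=d$, $q_n=n^{-1/5}$ and $r_n=s_n=n^{-1/2}$.
2. *A large basis:* $\xi=n^{1/4}$ and $q_n=r_n=s_n=n^{-1/3}$.

In both, Assumptions 1–4 and (3.1) hold, yet $T_n\to-\infty$ in probability. The first setting also shows that accurate estimates of $m_0$ and $\tau_0$ need not compensate for a poor estimate of $e_0$.

## 5 Concluding Remarks

Under Assumptions 1–5, the asymptotic normality of OE-CATE follows from an identity for the signal, a crude eigenvalue bound and moment calculations. The second-stage argument uses the signal only through $\mathbb E[U|X]=0$, Assumption 3 and (3.3), so it applies to any cross-fitted signal with these properties. The argument is pointwise, and it does not address uniform confidence bands.

## References

Anderson, Brian D. O. 1977. "Exponential stability of linear equations arising in adaptive identification." *IEEE Transactions on Automatic Control* 22(1):83–88.

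Belloni, Alexandre, Victor Chernozhukov, Denis Chetverikov and Kengo Kato. 2015. "Some new asymptotic theory for least squares series: Pointwise and uniform results." *Journal of Econometrics* 186(2):345–366.

Cesa-Bianchi, Nicolò, Philip M. Long and Manfred K. Warmuth. 1996. "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent." *IEEE Transactions on Neural Networks* 7(3):604–619.

Chen, Xiaohong and Timothy M. Christensen. 2015. "Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions." *Journal of Econometrics* 188(2):447–465.

Chernozhukov, Victor, Denis Chetverikov, Mert Demirer, Esther Duflo, Christian Hansen, Whitney Newey and James Robins. 2018. "Double/debiased machine learning for treatment and structural parameters." *The Econometrics Journal* 21(1):C1–C68.

Kennedy, Edward H. 2023. "Towards optimal doubly robust estimation of heterogeneous causal effects." *Electronic Journal of Statistics* 17(2):3008–3049.

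Mourtada, Jaouad and Lorenzo Rosasco. 2022. "An elementary analysis of ridge regression with random design." arXiv:2203.08564.

Newey, Whitney K. 1997. "Convergence rates and asymptotic normality for series estimators." *Journal of Econometrics* 79(1):147–168.

Oliveira, Roberto I. 2010. "Sums of random Hermitian matrices and an inequality by Rudelson." *Electronic Communications in Probability* 15:203–212.

Rudelson, Mark. 1999. "Random vectors in the isotropic position." *Journal of Functional Analysis* 164(1):60–72.

Semenova, Vira and Victor Chernozhukov. 2021. "Debiased machine learning of conditional average treatment effects and other causal functions." *The Econometrics Journal* 24(2):264–289. Numbering follows arXiv:1702.06240.

Strohmer, Thomas and Roman Vershynin. 2009. "A randomized Kaczmarz algorithm with exponential convergence." *Journal of Fourier Analysis and Applications* 15(2):262–278.

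Tropp, Joel A. 2012. "User-friendly tail bounds for sums of random matrices." *Foundations of Computational Mathematics* 12(4):389–434.

Zheng, Li and Weiwen Yin. n.d. "A robust estimation approach for conditional marginal effects with binary treatments." Manuscript.

## Appendix: Proofs

### A.1 Proof of Lemma 1

By Assumption 1, $\mathbb E[Y|W,V]=m_0+(W-e_0)\tau_0$. Hence

$$Y-m-(W-e)\tau=\varepsilon-(m-m_0)+\tau_0(e-e_0)-(W-e)(\tau-\tau_0).$$

Checking $W=0$ and $W=1$ gives $\alpha_e(W-e)=1+(1-2e)\alpha_e$. Substituting both facts into (2.1) proves the first formula in (3.2). The second follows from $\mathbb E[\varepsilon|W,V]=0$ and $\mathbb E[\alpha_e|V]=(e_0-e)/(e(1-e))$. At $\delta=\delta_0$ it gives $\mathbb E[U|X]=0$.

Now take $\delta=\widehat\delta_k$, on the event $c\le\widehat e_k\le1-c$. Then

$$\Delta_k=(\alpha_e-\alpha_{e_0})\varepsilon-\alpha_e\zeta,\qquad |\alpha_e|\le\frac1c,\qquad |\alpha_e-\alpha_{e_0}|\le\frac{|e-e_0|}{c^2}.$$

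Assumption 4 gives $\|\zeta\|_2=O_p(r_n+s_n+\|\tau_0\|_\infty q_n)$ and $\mathbb E[\varepsilon^2|V]\le C$. So $\|\Delta_k\|_2=O_p(q_n+r_n+s_n)$, and (a) follows from $|p|\le\xi$. By (3.2) and Cauchy–Schwarz, $|B_k|\le c^{-2}\xi\,\|e-e_0\|_2\|\zeta\|_2$. Assumption 5 then gives (b). ∎

### A.2 Proof of Lemma 2

Let $\gamma=L/n$, so that $\gamma\le\xi^{-2}\le1$. Starting from $z_0=z\in\mathbb R^d$, define

$$t_i=p_i'z_{i-1},\qquad z_i=z_{i-1}-\gamma t_ip_i.$$

Then $z_n=Mz$ for a random matrix $M$ that does not depend on $z$. Since $\gamma|p_i|^2\le1$,

$$|z_i|^2=|z_{i-1}|^2-2\gamma t_i^2+\gamma^2t_i^2|p_i|^2\le|z_{i-1}|^2-\gamma t_i^2.\tag{A.1}$$

*First take expectations in (A.1).* For nonrandom $z$, independence gives $\mathbb E t_i^2=\mathbb E|z_{i-1}|^2$. Therefore $\mathbb E|Mz|^2\le(1-\gamma)^n|z|^2\le e^{-L}|z|^2$. Summing over the $d$ coordinate vectors yields $\mathbb E\|M\|^2\le de^{-L}$. By Markov's inequality, $\|M\|\le1/2$ except with probability at most $4de^{-L}$.

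*Then sum (A.1) over $i$.* For every sample and every unit vector $z$, this gives $\gamma\sum_it_i^2\le1$. When $\|M\|\le1/2$, it follows that

$$\frac12\le z'(z-Mz)=\gamma\sum_it_i\,p_i'z\le\Big(\gamma\sum_it_i^2\Big)^{1/2}\Big(\gamma\sum_i(p_i'z)^2\Big)^{1/2}\le\big(L\,z'\widehat Qz\big)^{1/2}$$

for all unit vectors $z$. ∎

### A.3 Proof of Lemma 3

For each fixed $t>0$, Assumption 2(i) allows $L=t+\log d$ in Lemma 2 once $n$ is large. The exceptional probability is then at most $4e^{-t}$. So $\widehat Q$ is invertible with probability tending to one, and $\|\widehat Q^{-1}\|=O_p(1+\log d)$.

Let $G_i=I-p_ip_i'$ and $G=I-\widehat Q=n^{-1}\sum_iG_i$. The $G_i$ are independent and have mean zero. They satisfy $\|G_i\|\le\xi^2$ and

$$\mathbb E[G_i^2]=\mathbb E[|p_i|^2p_ip_i']-I\preceq\xi^2I.$$

Thus $\mathbb E|Ga|^2\le\xi^2/n$. Next,

$$\mathbb E|G^2a|^2=n^{-4}\sum_{i,j,k,l}\mathbb E\big[(G_iG_ja)'(G_kG_la)\big].$$

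A term vanishes if some index occurs exactly once. The remaining terms are of three kinds.

- If $i=j\ne k=l$, the term equals $|\mathbb E[G_1^2]a|^2\le\xi^4$.
- If $i\ne j$ and $\{i,j\}=\{k,l\}$, Cauchy–Schwarz bounds it by $\mathbb E|G_1G_2a|^2\le\xi^2\,\mathbb E|G_2a|^2\le\xi^4$.
- If all four indices agree, it is at most $\xi^4\,\mathbb E|G_1a|^2\le\xi^6$.

Hence $\mathbb E|G^2a|^2\le(3n^2\xi^4+n\xi^6)/n^4\le4\xi^4/n^2$ for large $n$.

Since $\widehat Q(I+G)=I-G^2$, we have $b=Ga+\widehat Q^{-1}G^2a$. Therefore

$$|b|=O_p\Big(\frac\xi{\sqrt n}+(1+\log d)\frac{\xi^2}n\Big)=O_p(\kappa_n).$$

Finally, $\widehat Qb=Ga$, so $b'\widehat Qb\le|b|\,|Ga|=O_p(\kappa_n\xi/\sqrt n)=o_p(1)$. ∎

### A.4 Proof of Theorem 1

By Lemma 1, it suffices to work under Assumptions 1–3 and (3.3). Let $a=p(x_0)/|p(x_0)|$, and let $b$ be as in Lemma 3. Then $\sigma_n=\omega\,|p(x_0)|$, where

$$\omega^2=\mathbb E\big[(a'p(X))^2(U+r(X))^2\big].$$

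Because $\mathbb E[U|X]=0$ and $\mathbb E(a'p(X))^2=1$, we have $c\le\omega^2\le C+\|r\|_\infty^2$. Define

$$S_U=\frac1{\sqrt n}\sum_ip_iU_i,\qquad S_r=\frac1{\sqrt n}\sum_ip_i\,r(X_i),\qquad S_\Delta=\frac1{\sqrt n}\sum_k\sum_{i\in J_k}p_i\Delta_k(O_i).$$

For $i\in J_k$ we have $\widehat\Lambda_i=p_i'\beta_0+U_i+r(X_i)+\Delta_k(O_i)$. So, when $\widehat Q$ is invertible,

$$T_n=Z_n+\frac{b'S_U+b'S_r+(a+b)'S_\Delta}{\omega}-\frac{\sqrt n\,r(x_0)}{\sigma_n},\qquad Z_n=\frac{a'(S_U+S_r)}\omega.$$

The last term of $T_n$ tends to zero by Assumption 2(iii).

*Noise.* Given $X_1,\dots,X_n$, the vector $b$ is fixed, and the $U_i$ are independent with mean zero. The conditional second moment of $b'S_U$ is therefore at most $C\,b'\widehat Qb=o_p(1)$. The conditional Chebyshev inequality gives $b'S_U=o_p(1)$.

*Approximation error.* The definition of $\beta_0$ gives $\mathbb E[p(X)r(X)]=0$. Thus $\mathbb E|S_r|^2=\mathbb E[|p(X)|^2r(X)^2]\le d\|r\|_\infty^2$. By Lemma 3 and Assumption 2(ii),

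$$b'S_r=O_p(\kappa_n\sqrt d\,\|r\|_\infty)=o_p(1).$$

*First stage.* Given the folds and $\widehat\delta_k$, the vectors $p_i\Delta_k(O_i)$, $i\in J_k$, are independent with mean $B_k$. The conditional second moment of $n^{-1/2}\sum_{i\in J_k}(p_i\Delta_k(O_i)-B_k)$ is at most $\big\|\,|p(X)|\Delta_k\big\|_2^2$, which is $o_p(1)$ by (3.3)(a). Applying the conditional Chebyshev inequality and summing over the $K$ folds gives

$$|S_\Delta-\sqrt n\,B|=o_p(1),\qquad B=\sum_k\frac{|J_k|}nB_k.$$

Since $|a+b|=O_p(1)$, we have shown, without using (3.3)(b), that

$$T_n=Z_n+\frac{\sqrt n\,(a+b)'B}{\omega}+o_p(1).\tag{A.2}$$

Under (3.3)(b), the middle term is also $o_p(1)$.

*Leading term.* The variable $Z_n$ is a sum of $n$ independent, identically distributed terms with mean zero, and it has variance one. Fix $\eta>0$ and put $t=\eta\sqrt{cn}/\xi$, which tends to infinity. By Assumption 2(ii), $\|r\|_\infty\le t/2$ for large $n$.

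If $|a'p(X)|\,|U+r(X)|>\eta\,\omega\sqrt n$, then $|U+r(X)|>t$. This implies $|U|>t/2$ and $|U+r(X)|\le2|U|$. The Lindeberg sum is therefore at most

$$\frac4{\omega^2}\,\mathbb E\big[(a'p(X))^2U^2\mathbb 1(|U|>t/2)\big]\le\frac4c\sup_x\mathbb E\big[U^2\mathbb 1(|U|>t/2)\,\big|\,X=x\big]\to0.$$

Lindeberg's theorem gives $Z_n\xrightarrow{d}\mathcal N(0,1)$, and so $T_n\xrightarrow{d}\mathcal N(0,1)$.

Finally, $\sigma_n/\sqrt n\le C(1+\|r\|_\infty)\,\xi/\sqrt n\to0$ by Assumption 2, which gives consistency. ∎

### A.5 Proof of Proposition 1

Here $U=\alpha_{e_0}\varepsilon$ is independent of $X$ and has a fixed law with variance $16/3$. Together with $r(\cdot)=0$ and the stated rates, this gives Assumptions 1–4. Hence (A.2) holds, with $\omega=4/\sqrt3$ and $Z_n\xrightarrow{d}\mathcal N(0,1)$.

By (3.2), the conditional bias of the signal is $-h_n\mathbb 1_A$, where

$$h_n=\frac{\xi^2q_n\big(r_n+(\frac12-2\xi q_n)s_n+q_n\big)}{(\frac14+\xi q_n)(\frac34-\xi q_n)}.$$

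The vector $a$ is the coordinate vector belonging to $A$, and $B=-(h_n/\xi)\,a$. The matrix $\widehat Q$ is diagonal. Its entry $a'\widehat Qa$ has mean one and variance at most $\xi^2/n\to0$, so $(a+b)'a=1+o_p(1)$. Thus

$$T_n=Z_n-(1+o_p(1))\,D_n+o_p(1),\qquad D_n=\frac{\sqrt n\,h_n}{\omega\xi}.$$

For large $n$, the nonrandom number $D_n$ lies between two positive constant multiples of $\sqrt n\,\xi q_n(q_n+r_n+s_n)$. So $D_n\to0$ exactly when Assumption 5 holds, and then $T_n\xrightarrow{d}\mathcal N(0,1)$.

Otherwise $D_n\to D\in(0,\infty]$ along a subsequence. Along it, $T_n\xrightarrow{d}\mathcal N(-D,1)$ if $D$ is finite, and $T_n\to-\infty$ in probability if $D=\infty$. The last claim of the proposition is the case in which the whole sequence $D_n$ tends to infinity. ∎
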